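# THE LIMITS OF SYMMETRY REDUCTION FOR MARKOV GAMES WITH NEARLY INTERCHANGEABLE AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interchangeable agents in a Markov game can share one policy table of polynomial size without distorting the Nash gap. We ask how much asymmetry this reduction, or any replacement for it, can absorb. Consider $N$-agent games with an exchangeable initial distribution in which swapping any two agents changes rewards and transitions by at most $\delta\le1$. Fix the local state and action sets, a discount of at least $1/2$ and an accuracy $\epsilon\le1/4$, and let $N$ be large. If $\delta\le c/\sqrt N$ for a small constant $c$, some shared policy is still $\epsilon$-Nash; the existing perturbation bound requires $\delta=O(1/N)$. If $\delta\ge7/\sqrt N$, any parameterization containing an $\epsilon$-Nash policy for every such game needs $\exp(\delta N/50)$ bits, even for potential games. The size of the best reduction thus jumps from polynomial to $\exp(\Omega(\sqrt N))$ when $\delta$ grows by a constant factor. The exponent is optimal up to a factor $O(\log^2N)$, even for general-sum games. We also bound the Nash-gap error of sharing, with optimal dependence on the population, the horizon and the asymmetry.

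## 1 INTRODUCTION

A policy for $N$ agents, each with its own local state, is a table of size exponential in $N$. When the agents are interchangeable, one can replace it by a shared rule that reads an agent's local state and the histogram of the others. Anonymous (2027) proved that this reduction preserves the Nash gap against unrestricted deviations. That paper also gives a perturbation bound for approximate symmetry, in terms of the largest change caused by any element of the symmetry group. For agents, this means all $N!$ relabelings. Similar agents naturally satisfy a weaker condition: exchanging any *two* of them changes the game by at most $\delta$. The perturbation bound then gives an error of order $N\delta$. How far can this be improved, and can a different reduction take over where sharing fails?

We answer both questions for exchangeable initial distributions. At a fixed horizon and action set, the worst-case error of sharing is of order $\min\{1,\delta\sqrt N\}$ (Section 3). As the horizon $H=1/(1-\gamma)$ grows, the factor $N$ in the perturbation bound is replaced by $\min\{N,\sqrt{NH}\}$. A cooperative game shows that this is sharp: one deviating agent can spend the horizon steering the population into an atypical arrangement.

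Beyond $\delta\asymp N^{-1/2}$, no small reduction exists (Section 4). Let $\mathsf b(N,\delta)$ be the number of bits in the smallest parameterization that contains an $\epsilon$-Nash policy for each of these games. For fixed local sets, $\gamma\ge1/2$, $\epsilon\le1/4$ and large $N$, we prove

$$
\begin{aligned}
\mathsf b(N,\delta)&\le N^{O(1)} &&\text{if }\delta\le c/\sqrt N,\\
e^{\delta N/50}\le\mathsf b(N,\delta)&\le e^{O(\delta N\log^2N)} &&\text{if }7/\sqrt N\le\delta\le1 .
\end{aligned}
$$

The lower bound applies to every finite-precision architecture, including those that read agent identities. The nearly matching upper bound uses a structural result that holds for any initial distribution. When $\delta$ is below a constant independent of $N$, some approximate equilibrium has only a bounded number of agents departing from a common rule at each state.

### 1.1 Related Work

The approximation guarantees we know of control the distance from a game to an exactly symmetric one. Under our pairwise condition that distance can be constant, even where sharing is nearly exact.

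**Exact and approximate sharing.** Symmetric equilibria go back to Nash (1951). Our starting point is Theorem 2 and Appendix N of Anonymous (2027). Yardim & He (2025) obtain population-free heterogeneity bounds when each agent has influence $O(1/N)$, with policies and deviations that read only the local state. Cont & Hu (2025) give related estimates under Lipschitz assumptions. We assume no continuity in the histogram and let deviations read the full labeled state. None of these works bounds the size of arbitrary reductions from below.

**Thresholds in large games.** The closest analogue is due to Azrieli & Shmaya (2013), who locate the threshold for *pure* approximate equilibria of Lipschitz games near $N^{-1/2}$. Their condition limits the effect of changing one action. Ours limits the effect of exchanging two labels, and allows an agent to be pivotal. Section 4.2 builds on the facts that few independent agents can be pivotal (Al-Najjar & Smorodinsky, 2000) and that trembles smooth anonymous games (Goldberg & Turchetta, 2014; Cheng et al., 2016).

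**Borrowed tools.** We use the subgroup filtration of Maurey (1979), a total-variance argument as in Azar et al. (2012), and the spectrum of random transpositions (Diaconis & Shahshahani, 1981). Replacing a maximizer by a stable softmax follows McSherry & Talwar (2007) and Bassily et al. (2016). Compressing by minimax and sampling follows boosting and sample compression (Freund, 1995; Moran & Yehudayoff, 2016).

## 2 PRELIMINARIES

A Markov game $M$ has $N\ge2$ agents, states $\mathcal S=\mathcal C^N$, joint actions $\mathcal A=\mathcal B^N$, a kernel $P$, rewards $r^i(s,a)\in[0,1]$, an initial distribution $\mu$ and a discount $\gamma\in[0,1)$. Write $C=|\mathcal C|\ge2$, $B=|\mathcal B|\ge2$ and $H=1/(1-\gamma)$. Policies are stationary product policies, $V^i_\pi$ is agent $i$'s expected discounted reward, and

$$\mathrm{NashGap}_M(\pi):=\max_i\max_{\tilde\pi^i}\big\{V^i_{\tilde\pi^i,\pi^{-i}}(\mu)-V^i_\pi(\mu)\big\}.$$

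A policy with gap at most $\epsilon$ is $\epsilon$-Nash. The game is a *Markov potential game* if the discounted total of one function $\phi(s,a)$ reproduces every unilateral change in value, from every state.

The group $\mathrm S_N$ permutes coordinates by $(\sigma s)^{\sigma(i)}=s^i$. The distribution $\mu$ is *exchangeable* if it is invariant under this action. A policy is *shared* if $\pi^{\sigma(i)}(b|\sigma s)=\pi^i(b|s)$ always holds. Equivalently, it is one table indexed by an agent's local state and the histogram of the others, with at most $CN^{C-1}$ rows.

## 3 SHARING UNDER PAIRWISE SYMMETRY

### 3.1 Swap Defects and the Nash Gap

The relabeled game $M^\sigma$ has kernel $P(\sigma s'|\sigma s,\sigma a)$ and gives agent $i$ the reward $r^{\sigma(i)}(\sigma s,\sigma a)$. Averaging these kernels and rewards over $\mathrm S_N$ gives an exactly symmetric game $M_{\rm sym}$, to which the exact reduction applies.

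**Definition 1.** Two games are *$(\delta_r,\delta_P)$-close* if their rewards differ entrywise by at most $\delta_r$ and their transition rows differ by at most $\delta_P$ in $\ell_1$. A game $M$ has *swap defects at most $(\delta_r,\delta_P)$* if $M^\tau$ is $(\delta_r,\delta_P)$-close to $M$ for every transposition $\tau$. We write $\Lambda:=H\delta_r+H^2\delta_P$.

For example, let agents move independently given the current state and joint action, with local kernels and rewards that depend on the others only through a histogram. If these local models are pairwise within $\alpha$, the swap defects are at most $(\alpha,2\alpha)$. The transition defect over the whole group can be of order $\min\{1,N\alpha\}$.

**Theorem 1** (Proof in Appendix B)**.** *Let $M$ have exchangeable $\mu$ and swap defects at most $(\delta_r,\delta_P)$. Every shared policy $\pi$ satisfies*

$$\big|\mathrm{NashGap}_M(\pi)-\mathrm{NashGap}_{M_{\rm sym}}(\pi)\big|\le\Lambda\min\big\{2N,\;7\sqrt{NH\log B}\big\}.$$

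*Proof idea.* The error is the expectation of a nearly invariant Bellman residual under the deviator's occupancy measure. If that measure is also nearly invariant, the error is at most $N$ times the *product* of the two defects. An exact best response need not have such an occupancy, but an entropy-regularized one does. Balancing stability against the cost of regularization gives the square root.

### 3.2 A Deviator That Steers the Population

**Theorem 2** (Proof in Appendix C)**.** *There is a universal $c>0$ with the following property. For every even $N$, $\gamma\in[1/2,1)$ and $\delta_r,\delta_P\ge0$, some common-reward game with $C=7$, $B=2$, exchangeable $\mu$ and swap defects at most $(\delta_r,\delta_P)$ has a shared policy $\pi$ with*

$$\mathrm{NashGap}_{M_{\rm sym}}(\pi)=0,\qquad \mathrm{NashGap}_M(\pi)\ge c\min\big\{H,\;\Lambda N,\;\Lambda\sqrt{NH}\big\}.$$

*Proof idea.* Each step assigns random signs to a random batch of agents, and anyone can reverse the whole batch. The deviator aligns every batch with the asymmetric part of the game. Over $T\approx\min\{N,H\}$ steps, fluctuations of size $\sqrt{N/T}$ add up to $\sqrt{NT}$.

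No gap exceeds $H$, so Theorem 1 is sharp in $N$, $H$, $\delta_r$ and $\delta_P$ simultaneously.

## 4 FROM SHARING TO ARBITRARY REDUCTIONS

A reduction specifies a policy by a short description. We now allow any description and any method of finding it. Fix $C,B\ge2$, $\gamma\in[1/2,1)$ and $\epsilon\in(0,1/4]$. Unspecified constants and the phrase "large $N$" depend only on these four numbers.

**Definition 2.** Let $\mathcal G(N,\delta)$ be the games with exchangeable $\mu$ and swap defects at most $(\delta,\delta)$. A set $\Pi$ of policies *covers* a class of games if it contains an $\epsilon$-Nash policy of each. The *reduction size* $\mathsf b(N,\delta)$ is the least value of $\log_2|\Pi|$ over sets covering $\mathcal G(N,\delta)$.

**Corollary 1** (Proof in Appendix B)**.** *Let $c_0=\epsilon/(42H^{5/2}\sqrt{\log B})$. For large $N$ and $\delta\le c_0/\sqrt N$, shared policies cover $\mathcal G(N,\delta)$, and $\mathsf b(N,\delta)=O(N^{C-1}\log N)$.*

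### 4.1 An Exponential Lower Bound

**Theorem 3** (Proof in Appendix D)**.** *For large $N$ and $7/\sqrt N\le\delta\le1$,*

$$\mathsf b(N,\delta)\ge\exp(\delta N/50).$$

*The same bound holds for covering only the Markov potential games in $\mathcal G(N,\delta)$ whose transitions ignore the actions.*

*Proof idea.* Split the agents into about $4/\delta$ blocks and write a random codeword on one random block. A swap touches that block with probability $O(\delta)$. Codewords lie $\Omega(\delta N)$ apart, so a reward with slope $O(1/(\delta N))$ can demand an arbitrary answer at each of them. This slope is at most $\delta$ once $\delta\gtrsim N^{-1/2}$, and a policy must then store exponentially many answers.

Sharing within $k$ groups of agents takes $N^{O(k)}$ bits after rounding, even if the groups are chosen for the game at hand. Reaching gap $1/8$ on all these games therefore requires $k=\Omega(\delta N/\log N)$ groups.

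### 4.2 Equilibria with Few Exceptional Agents

To match Theorem 3 we need equilibria that are simple at each state, although they may vary in a complicated way between states.

**Theorem 4** (Proof in Appendix E)**.** *There are $k_0$ and $\delta_0>0$, independent of $N$, such that every game with swap defects at most $(\delta_0,\delta_0)$ has a policy $\pi$ with two properties. It is $\epsilon$-Nash for every initial distribution. At each state $s$, outside a set of at most $k_0$ agents that may depend on $s$, agents with the same local state use the same mixed action.*

*Proof idea.* Against trembling opponents, almost all agents in a given local state have nearly equal action values. Conditioning on an agent's own action can magnify discrepancies, but in a high $\ell_q$ norm the discount absorbs this loss. A fixed-point argument then moves nearly equal values to their median.

### 4.3 A Nearly Matching Upper Bound

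**Theorem 5** (Proof in Appendix F)**.** *For large $N$ and $N^{-1/2}\le\delta\le1$,*

$$\mathsf b(N,\delta)\le\exp\big(O(\delta N\log^2N)\big).$$

*Proof idea.* We compress the game and then solve it. The square root of a nearly invariant distribution is close to a sum of tables, each reading the histogram and a few named agents. Minimax gives one short model that is accurate under all nearly invariant distributions. The policies of Theorem 4 have polynomially many choices per state after rounding, so regularization extends this accuracy to them and to their deviations.

## 5 CONCLUSION

For exchangeable starts and fixed local parameters, the shared table tolerates as much pairwise asymmetry as any polynomial-size reduction, up to a constant factor. Above that level the necessary size is exponential in $\delta N$, up to logarithmic factors in the exponent. Those factors remain open, as does the sharpness of $\log B$ in Theorem 1. Theorem 5 bounds description length and gives no efficient algorithm.

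---

Appendix A proves two tools, and Appendices B to F prove the five theorems in order. When a symmetric group acts on a finite set, we write $f^\sigma(x):=f(\sigma x)$ and $\partial_qf:=\max_\tau\|f^\tau-f\|_q$, where $\tau$ ranges over the group's transpositions. Norms and inner products use counting measure. The map $\mathrm{clip}$ truncates to $[-1,1]$.

## A NEARLY INVARIANT FUNCTIONS AND OCCUPANCIES

**Lemma A.1** (Defects multiply)**.** *Let $\mathrm S_n$ act on a finite set, and let $\bar f$ be the group average of $f$. For all real functions $d$ and $f$,*

$$|\langle d,f-\bar f\rangle|\le(n-1)\,\partial_1d\;\partial_\infty f .$$

*Proof.* Let $E_k$ average over $\mathrm S_k$. These operators are nested orthogonal projections and contract every $\ell_q$ norm. Each $\sigma\in\mathrm S_k$ is uniquely $(j\,k)\kappa$ with $j\le k$ and $\kappa\in\mathrm S_{k-1}$, where $(k\,k)$ is the identity. Hence the orthogonal projection $D_k:=E_{k-1}-E_k$ satisfies

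$$D_kf=E_{k-1}\frac1k\sum_{j\le k}\big(f-f^{(j\,k)}\big),\qquad \|D_kf\|_q\le\partial_qf .$$

Apply Hölder's inequality to each term of $\langle d,f-\bar f\rangle=\sum_{k=2}^n\langle D_kd,D_kf\rangle$. □

Consider an MDP $m=(p,r)$ on $\mathcal S$ with a finite action set $W$, rewards in $[0,1]$ and initial distribution $\mu$. The *occupancy* of a policy $\chi$ is $d(s,w):=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,w_t=w)$. For every $U:\mathcal S\to\mathbb R$, telescoping gives

$$V^\chi_m(\mu)-U(\mu)=H\,\mathbb E_d[r+\gamma pU-U].\tag{1}$$

This identity also holds for arbitrary real rewards. For $\lambda>0$, the *soft-optimal* policy is defined by

$$V(s)=\lambda\log\frac1{|W|}\sum_we^{Q(s,w)/\lambda},\qquad Q=r+\gamma pV,\qquad \chi(w|s)=\frac{e^{(Q(s,w)-V(s))/\lambda}}{|W|}.\tag{2}$$

The operator defining $V$ is a monotone $\gamma$-contraction of $[0,H]^{\mathcal S}$, so the solution is unique and lies in that set.

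**Lemma A.2** (Stability)**.** *Let $m_0$ and $m_1$ be $(\delta_r,\delta_P)$-close MDPs.*

*(a) The values of a fixed policy differ by at most $\Lambda$, and its occupancies differ by at most $H\delta_P$ in $\ell_1$.*

*(b) In any MDP, the soft-optimal policy loses at most $\lambda H\log|W|$ against the optimum.*

*(c) The soft-optimal occupancies of $m_0$ and $m_1$ differ by at most $H\delta_P+\Lambda/\lambda$ in $\ell_1$.*

*Proof.* (a) Apply Eq. (1) in $m_0$ with $U=V^\chi_{m_1}$. The difference of values is $H\mathbb E_d[r_0-r_1+\gamma(p_0-p_1)U]$, whose absolute value is at most $\Lambda$. For occupancies, replace both rewards by a test function $\phi$ with $|\phi|\le1$ and divide by $H$.

(b) Eq. (2) gives $V\ge\max_wQ-\lambda\log|W|$, so $V\ge V^*-\lambda H\log|W|$. It also gives $\sum_w\chi Q=V+\lambda\,\mathrm{KL}(\chi\|\mathrm{uniform})\ge V$, so $V^\chi\ge V$.

(c) For any policy and any real reward $g$, let $V_g$, $Q_g$ and $A_g=Q_g-V_g$ be the value, action value and advantage. By convexity,

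$$Q_g^2=\big((1-\gamma)Hg+\gamma pV_g\big)^2\le Hg^2+\gamma p(V_g^2).$$

Eq. (1) with zero reward and $U=V_g^2$ gives $\gamma\mathbb E_d\,p(V_g^2)\le\mathbb E_dV_g^2$. Therefore

$$\mathbb E_dA_g^2=\mathbb E_dQ_g^2-\mathbb E_dV_g^2\le H\|g\|_\infty^2.\tag{3}$$

Let $m_u=(1-u)m_0+um_1$, with dots denoting derivatives in $u$. The solution of Eq. (2) is continuously differentiable by the implicit function theorem, since the Jacobian is the identity minus $\gamma$ times a stochastic matrix. Differentiation gives

$$\dot V=\sum_w\chi\dot Q,\qquad\dot Q=g+\gamma p\dot V,\qquad g:=\dot r+\gamma\dot pV,\qquad\|g\|_\infty\le\Lambda/H.$$

Thus $\dot V=V_g$, $\dot Q=Q_g$ and $\dot\chi=\chi A_g/\lambda$. Now fix $|\phi|\le1$ and differentiate $V_\phi=\sum_w\chi(\phi+\gamma pV_\phi)$. Since $\mathbb E_d\phi=V_\phi(\mu)/H$ and $\sum_w\chi A_g=0$,

$$\frac{\mathrm d}{\mathrm du}\mathbb E_d\phi=\mathbb E_d\big[A_gA_\phi/\lambda+\gamma\dot pV_\phi\big].$$

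By Cauchy–Schwarz and Eq. (3), its absolute value is at most $\Lambda/\lambda+H\delta_P$. Integrate over $u$ and maximize over $\phi$. □

Suppose a symmetric group acts on $\mathcal S$ and $W$, preserves $\mu$, and each transposed MDP $m^\tau$ is $(\delta_r,\delta_P)$-close to $m$. Relabeling both an MDP and a policy relabels the occupancy. Lemma A.2 therefore gives

$$\partial_1d\le\begin{cases}H\delta_P&\text{for an invariant policy},\\ H\delta_P+\Lambda/\lambda&\text{for the soft-optimal policy}.\end{cases}\tag{4}$$

## B THE NASH GAP OF A SHARED POLICY

*Proof of Theorem 1.* Relabeling and averaging preserve closeness, and $(M^\sigma)^\kappa=M^{\sigma\kappa}$. Every permutation is a product of fewer than $N$ transpositions, so $M_{\rm sym}$ is $(N\delta_r,N\delta_P)$-close to $M$. Lemma A.2(a) gives the bound $2N\Lambda$, for any $\mu$. This is the perturbation argument of Anonymous (2027).

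For the second bound, assume $0<\Lambda\sqrt N\le H$. Otherwise it is immediate, because gaps lie in $[0,H]$. Fix an agent $i$, its stabilizer $K\cong\mathrm S_{N-1}$, and its best-response MDP $m=(p,r)$ against $\pi^{-i}$. The group $K$ acts trivially on this agent's actions.

Since $\pi$ is shared, the best-response MDP in $M^\kappa$ is $m^\kappa$ for each $\kappa\in K$. Thus Eq. (4) applies to $K$. Let $\tilde m=(\tilde p,\tilde r)$ be the $K$-average of $m$. The game $M_{\rm sym}$ is the mean over $j$ of the $K$-averages of $M^{(i\,j)}$, so it is $(\delta_r,\delta_P)$-close to the $K$-average of $M$. Agent $i$'s best-response gains in $M_{\rm sym}$ and $\tilde m$ therefore differ by at most $2\Lambda$.

For a $K$-invariant $U:\mathcal S\to[0,H]$, put $f=r+\gamma pU-U$. Then $\partial_\infty f\le\Lambda/H$ and $\bar f=\tilde r+\gamma\tilde pU-U$. By Eq. (1) and Lemma A.1, every policy $\chi$ with occupancy $d$ in $m$ satisfies

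$$\big|V^\chi_m(\mu)-U(\mu)-H\mathbb E_d\bar f\big|\le N\Lambda\,\partial_1d.\tag{5}$$

If $\chi$ is invariant, take $U=V^\chi_{\tilde m}$. Then $\mathbb E_d\bar f=0$, and Eq. (4) gives

$$|V^\chi_m(\mu)-V^\chi_{\tilde m}(\mu)|\le N\Lambda H\delta_P\le N\Lambda^2/H\le\Lambda\sqrt N.$$

This applies to $\pi^i$. It also applies to the optimal policy of $\tilde m$ that mixes uniformly over greedy actions, so $V^*_m(\mu)\ge V^*_{\tilde m}(\mu)-\Lambda\sqrt N$.

For the reverse direction, let $\chi$ be soft-optimal in $m$ and take $U=V^*_{\tilde m}$. Now $\bar f\le0$. Lemma A.2(b) and Eqs. (4) and (5) give

$$V^*_m(\mu)\le V^*_{\tilde m}(\mu)+\lambda H\log B+N\Lambda^2/\lambda+\Lambda\sqrt N.$$

Choose $\lambda=\Lambda\sqrt{N/(H\log B)}$. The gains in $M$ and $M_{\rm sym}$ then differ by at most

$$2\Lambda\sqrt{NH\log B}+2\Lambda\sqrt N+2\Lambda\le7\Lambda\sqrt{NH\log B}.$$

Maximize over $i$. □

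We record two consequences of Eq. (1). Write $Q^i_*(s,b)$ and $V^i_*(s)$ for agent $i$'s optimal values against $\pi^{-i}$. They are continuous in $\pi$.

*One-step loss.* If $V^i_*(s)-\sum_b\pi^i(b|s)Q^i_*(s,b)\le\alpha$ for all $i$ and $s$, then $\pi$ is $H\alpha$-Nash for every $\mu$. A softmax at temperature $\rho$ loses at most $\rho\log B$ against the maximum.

*Rounding.* Let $\Gamma$ be the mixed actions whose entries are multiples of $N^{-2}$, so $|\Gamma|\le(N^2+1)^B$. Round all mixed actions into $\Gamma$ by one fixed rule with $\ell_1$ error at most $B/N^2$. Each joint-action law moves by at most $B/N$. Each value then moves by at most $H^2B/N$, and the Nash gap by at most twice that.

*Proof of Corollary 1.* In $M_{\rm sym}$, shared policies have equivariant $Q_*$. The continuous map $\pi\mapsto(\mathrm{softmax}(Q^i_*(s,\cdot)/\rho))_{i,s}$ therefore preserves the compact convex set of shared policies. For small $\rho$, Brouwer's theorem gives a shared $\epsilon/3$-Nash policy of $M_{\rm sym}$. Rounding costs at most $\epsilon/3$ for large $N$. Since $\Lambda\le2H^2\delta$, passing to $M$ by Theorem 1 costs at most another $\epsilon/3$. There are at most $|\Gamma|^{CN^{C-1}}$ rounded shared policies. □

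## C THE STEERING EXAMPLE

*Proof of Theorem 2.* Let $T=\min\{N,\lfloor H\rfloor\}$. The local states are *idle*, *pending* $\pm$, *fixed* $\pm$, *won* and *lost*. The actions are *pass* and *press*, and everyone starts idle. Put $u_i=1$ for $i\le N/2$ and $u_i=-1$ otherwise, and define

$$F(s):=\sum_{i\text{ fixed}}u_i\,\mathrm{sign}(s^i).$$

States containing a won or lost agent are absorbing. They pay $1$ if everyone has won and $0$ otherwise. Every other state pays $\frac12+\frac12\mathrm{clip}(\delta_rF/2)$ and moves as follows.

- With probability $1-\gamma$ the game ends. Everyone wins with conditional probability $\frac12+\frac12\mathrm{clip}(H\delta_PF/4)$, and otherwise everyone loses.
- With probability $\gamma$ the pending agents become fixed, with all their signs reversed if anyone pressed. Each idle agent independently becomes pending with probability $1/(2T)$, with a uniform sign. The other agents do not change.

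A swap changes $F$ by at most $4$, so the swap defects are at most $(\delta_r,\delta_P)$. Exchanging the two halves of the population negates $F$. Both clipped terms therefore vanish in $M_{\rm sym}$, where every policy has value $H/2$ and gap zero.

Let $F_t=F(s_t)$ in the process with ending switched off. The value of a policy in $M$ is

$$\frac H2+\frac12\sum_{t\ge0}\gamma^{2t}\,\mathbb E\big[\mathrm{clip}(\delta_rF_t/2)+\gamma\,\mathrm{clip}(H\delta_PF_t/4)\big].\tag{6}$$

Let $\pi$ always pass. Each $F_t$ is then symmetric about zero, so the value is $H/2$.

Let agent 1 instead press exactly when $S_t:=\sum_{i\text{ pending}}u_i\,\mathrm{sign}(s^i_t)$ is negative. Then $F_t=\sum_{j<t}|S_j|\ge0$, and $F_t\ge Z:=\sum_{j=1}^T|S_j|$ for $t>T$.

For $1\le j\le T$, the variable $S_j$ is a sum of independent symmetric $\{0,\pm1\}$ variables, with variance

$$v=\frac N{2T}\Big(1-\frac1{2T}\Big)^{j-1}\in\Big[\frac N{4T},\frac N{2T}\Big].$$

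Since $v\ge1/4$, we have $\mathbb ES_j^4\le v+3v^2\le7v^2$. Hölder's inequality gives $\mathbb E|S_j|\ge\sqrt{v/7}$. Hence $\mathbb EZ\ge\sqrt{NT/28}$, while $\mathbb EZ^2\le NT/2$. The Paley–Zygmund inequality yields $\Pr(Z\ge\sqrt{NT}/11)\ge1/56$.

Finally, $\gamma^H\ge1/4$ gives $\sum_{t>T}\gamma^{2t}\ge H/128$. By Eq. (6), the deviation gains at least a universal constant times $H\min\{1,(\delta_r+H\delta_P)\sqrt{NT}\}=\min\{H,\Lambda\sqrt{NT}\}$. Use $T\ge\min\{N,H/2\}$. □

## D THE LOWER BOUND ON REDUCTION SIZE

*Proof of Theorem 3.* It suffices to take $\mathcal C=\{0,1\}$ and $\mathcal B=\{\pm1\}$. Extra actions can copy $+1$, and states containing an extra local state can be absorbing with reward $1/2$.

**Step 1: the games.** Set $\ell=\lceil4/\delta\rceil\le5/\delta$ and $n=8\lfloor N/(8\ell)\rfloor$. For large $N$ we have $n\ge\delta N/6\ge\sqrt N$. Fix disjoint blocks $I_1,\dots,I_\ell$ of $n$ agents each.

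By Hoeffding's inequality, Hamming balls of radii $n/4$ and $n/8$ occupy fractions at most $e^{-n/8}$ and $e^{-9n/32}$ of $\{0,1\}^n$. Greedy selection therefore gives a code $\mathcal K$ of $\lceil e^{n/8}\rceil$ words at pairwise distances greater than $n/4$.

Define a law $\nu$ on $\mathcal S$ by drawing $j\le\ell$ and $x\in\mathcal K$ independently and uniformly, writing $x$ on $I_j$, and using independent fair bits elsewhere. The game starts at $0^N$, whose next state has law $\nu$. All other states are absorbing. For $\xi\in\{\pm1\}^{\mathcal K}$, the game $M_\xi$ has rewards

$$r^i(s,a)=\frac{1+a^if_\xi(s)}2,\qquad f_\xi(s):=\mathrm{clip}\Big(\sum_{j\le\ell}\sum_{x\in\mathcal K}\xi_x\Big(1-\frac{8\,\mathrm{dist}(s|_{I_j},x)}n\Big)_+\Big).$$

An agent's policy affects only its own value, so $\sum_ir^i$ is a potential.

**Step 2: the defects.** A transposition meets at most two blocks, and it preserves $\nu$ conditioned on any other value of $j$. Thus $\partial_1\nu\le4/\ell\le\delta$.

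Each bump is supported within distance $n/8-1$ of its codeword, so different supports in $\{0,1\}^n$ are disjoint and nonadjacent. One bit therefore changes $f_\xi$ by at most $8/n$. A swap changes at most two bits, so the reward defect is at most $8/n\le48/(\delta N)\le\delta$. Hence $M_\xi\in\mathcal G(N,\delta)$.

**Step 3: one policy solves few games.** Let $E$ be the event that the first draw $s$ differs from $0^N$ and no block other than $I_j$ lies within $n/8$ of a codeword. This event does not depend on $\xi$, and on it $f_\xi(s)=\xi_x$. For large $N$,

$$\Pr(E^c)\le2^{-(N-n)}+\ell|\mathcal K|e^{-9n/32}\le1/4.$$

Fix a policy $\pi$. Let $u(s)$ be agent 1's mean action and put $u_x=\mathbb E[\mathbf 1_Eu(s)\mid x]\in[-1,1]$. Switching to the sign of $f_\xi$ gains $(|f_\xi|-uf_\xi)/2\ge0$ at every state and leaves the dynamics unchanged. Since $\gamma H\ge1$,

$$\mathrm{NashGap}_{M_\xi}(\pi)\ge\frac{\gamma H}2\,\mathbb E\big[\mathbf 1_E(1-\xi_xu(s))\big]\ge\frac12\Big(\frac34-\frac1{|\mathcal K|}\sum_x\xi_xu_x\Big).$$

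A gap of at most $1/4$ requires $\sum_x\xi_xu_x\ge|\mathcal K|/4$. For uniform $\xi$, Hoeffding's inequality bounds the probability of this by $e^{-|\mathcal K|/32}$. Every covering set therefore satisfies

$$\log_2|\Pi|\ge|\mathcal K|/32\ge e^{\delta N/48}/32\ge e^{\delta N/50}$$

for large $N$. □

*Remark D.1 (Why the start must be exchangeable).* Take $\ell=1$ and $\mu=\nu$, and make every state absorbing. The defects are then $O(1/N)$, and the same count requires $\exp(\Omega(N))$ bits. For arbitrary initial distributions, the range $\delta=O(1/N)$ of the perturbation bound is therefore optimal among polynomial-size reductions.

## E BOUNDING THE NUMBER OF EXCEPTIONAL AGENTS

Call a policy *$\eta$-mixed* if all its action probabilities are at least $\eta$.

**Lemma E.1** (Action values cluster)**.** *For all $\eta\in(0,1/B)$ and $\rho>0$ there is a $k$, independent of $N$, with the following property. Suppose the swap defects are at most $(1/k,1/k)$ and $\pi$ is $\eta$-mixed. For each $(s,b)$ there is a function $v:\mathcal C\to[0,H]$ such that fewer than $k$ agents have $|Q^i_*(s,b)-v(s^i)|>\rho$.*

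*Proof.* Choose $q\ge2$ with $\gamma(B/\eta)^{1/q}\le(1+\gamma)/2$. For $x\in\mathbb R^N$ define

$$\|x\|_*:=\max_{|I|\le k}\Big(\frac1k\sum_{i\in I}|x_i|^q\Big)^{1/q},\qquad \omega_s(x):=\min_{v:\mathcal C\to[0,H]}\big\|(x_i-v(s^i))_i\big\|_* .$$

The first quantity is a norm, and $\|x\|_*\le k^{-1/q}\|x\|_2$. Below, $o(1)$ tends to zero as $k\to\infty$, uniformly in $N$, the game and $\pi$. Put $\Omega=\max_s\omega_s(V_*(s))$, and write $V^i_*(s)=v_s(s^i)+e_i(s)$ with $v_s\in[0,H]^{\mathcal C}$ and $\|e(s)\|_*\le\Omega$. Fix a state $s$.

**Step 1: a fixed joint action.** For $s'\sim P(\cdot|s,a)$, set

$$x_i(a):=r^i(s,a)+\gamma\,\mathbb Ev_{s'}(s'^i)\in[0,H].$$

Let $J=\{i:(s^i,a^i)=(c,b)\}$. Let $y(c,b,a)$ be a median of $x_i(a)$ over $J$, or zero if $J$ is empty.

Take at most $k$ disjoint pairs $(i_l,j_l)$ in $J$. Each transposition $(i_l\,j_l)$ fixes $(s,a)$, so the rewards within a pair differ by at most $1/k$. For $c'\in\mathcal C$, put $Y_l=\mathbf 1\{s'^{i_l}=c'\}-\mathbf 1\{s'^{j_l}=c'\}$. When $l\ne l'$, this transposition negates $Y_lY_{l'}$ and moves the law of $s'$ by at most $1/k$. Hence $|\mathbb EY_lY_{l'}|\le1/k$ and $\mathbb E|\sum_lY_l|\le\sqrt{2k}$. Summing over $c'$ gives

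$$\Big|\sum_l\big(x_{i_l}(a)-x_{j_l}(a)\big)\Big|\le1+CH\sqrt{2k}.$$

Agents strictly above the median can be paired with distinct agents at or below it, and likewise on the other side. Summing over both sides and all $(c,b)$, every set $I$ with $|I|\le k$ satisfies

$$\sum_{i\in I}|x_i(a)-y(s^i,a^i,a)|\le2CB(1+CH\sqrt{2k}).$$

Each summand is at most $H$, so the vector of these differences has $\|\cdot\|_*$-norm $o(1)$. Consequently

$$r^i(s,a)+\gamma\,\mathbb EV^i_*(s')=y(s^i,a^i,a)+z_i(a),\qquad\|z(a)\|_*\le\gamma\Omega+o(1).$$

**Step 2: averaging over opponents.** For $a\sim\pi(\cdot|s)$,

$$Q^i_*(s,b)=\mathbb E[y(s^i,b,a)\mid a^i=b]+\mathbb E[z_i(a)\mid a^i=b].$$

Jensen's inequality gives $|\mathbb E[z_i\mid a^i=b]|^q\le\eta^{-1}\mathbb E|z_i|^q$. The vector of second terms thus has norm at most $\gamma\eta^{-1/q}\Omega+o(1)$.

For the first terms, the standardized indicators of the independent events $\{a^i=b\}$ are orthonormal. Bessel's inequality gives, for each $c$,

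$$\sum_i\big(\mathbb E[y(c,b,a)\mid a^i=b]-\mathbb Ey(c,b,a)\big)^2\le H^2/\eta.$$

Taking $v(c)=\mathbb Ey(c,b,a)$ leaves an error of norm at most $k^{-1/q}H\sqrt{C/\eta}=o(1)$. Therefore

$$\omega_s(Q_*(s,b))\le\gamma\eta^{-1/q}\Omega+o(1).\tag{7}$$

**Step 3: closing the recursion.** We have $V^i_*=\max_bQ^i_*$ and $|\max_b\alpha_b-\max_b\beta_b|^q\le\sum_b|\alpha_b-\beta_b|^q$. Hence

$$\Omega\le B^{1/q}\max_{s,b}\omega_s(Q_*(s,b))\le\tfrac{1+\gamma}2\,\Omega+o(1).$$

Thus $\Omega=o(1)$, and the right side of Eq. (7) is at most $\rho$ for large $k$. A vector of norm at most $\rho$ has fewer than $k$ entries exceeding $\rho$ in absolute value. □

*Proof of Theorem 4.* Choose $\eta\in(0,1/B)$ and $\rho>0$ with $H(4\rho+\rho\log B+B\eta H)\le\epsilon$. Take $k$ from Lemma E.1 and put $\delta_0=1/k$.

For an $\eta$-mixed $\pi$, let $\tilde Q^i(s,b)$ be the point of $[Q^i_*(s,b)-2\rho,\,Q^i_*(s,b)+2\rho]$ nearest to the lower median of $(Q^j_*(s,b):s^j=s^i)$. The map

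$$\pi\longmapsto\Big(\eta+(1-B\eta)\,\mathrm{softmax}\big(\tilde Q^i(s,\cdot)/\rho\big)\Big)_{i,s}$$

is a continuous self-map of the $\eta$-mixed policies, so it has a fixed point. Its one-step loss is at most $4\rho+\rho\log B+B\eta H$, so it is $\epsilon$-Nash for every $\mu$.

Fix $(s,b)$ and a local state $c$ held by at least $2k$ agents. More than half of their action values lie within $\rho$ of $v(c)$, so the median does too. Every such agent has $\tilde Q^i(s,b)$ equal to the median. Now exclude the fewer than $k$ outliers for each $b$, and all agents whose local state is held by fewer than $2k$ agents. The remaining mixed actions at $s$ depend only on the local state. Take $k_0=(B+2C)k$. □

## F COMPRESSING NEARLY SYMMETRIC GAMES

We use two standard facts about the irreducible real representation of $\mathrm S_N$ indexed by a partition $\alpha$. First, the average $\mathsf T$ of all transpositions acts on it as the scalar $\binom N2^{-1}\sum_{(i,j)\in\alpha}(j-i)$, where $(i,j)$ is the cell in row $i$ and column $j$ (Diaconis & Shahshahani, 1981). Second, if $\alpha_1\ge N-k$, the branching rule gives a nonzero vector fixed by $\mathrm S_{N-k}$ (Sagan, 2001).

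Let $X=\mathcal D^N\times Y$ for finite sets $\mathcal D$ and $Y$, with $\mathrm S_N$ acting trivially on $Y$. For $1\le k\le N$, let $\mathcal E_k$ be the span of the functions that read only the $Y$-component, the histogram, and some $k$ coordinates. Then $\mathcal E_N=\mathbb R^X$, and

$$\dim\mathcal E_k\le|Y|(N+1)^{|\mathcal D|}(N|\mathcal D|)^k .$$

**Lemma F.1** (Square roots have low degree)**.** *For every distribution $\nu$ on $X$, the squared $\ell_2$ distance from $\sqrt\nu$ to $\mathcal E_k$ is at most $N\,\partial_1\nu/(2k)$.*

*Proof.* Put $g=\sqrt\nu$. Since $\|g-g^\tau\|_2^2\le\|\nu-\nu^\tau\|_1$, we have $\langle g,(I-\mathsf T)g\rangle\le\partial_1\nu/2$.

Decompose $\mathbb R^X$ orthogonally into irreducibles. One with $\alpha_1\ge N-k$ contains a nonzero vector of the invariant subspace $\mathcal E_k$, and hence lies inside it. On any other, $\mathsf T$ acts by a scalar at most

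$$\binom N2^{-1}\sum_i\binom{\alpha_i}2\le\frac{\alpha_1-1}{N-1}\le1-\frac kN.$$

Since $I-\mathsf T$ is positive semidefinite, these other components of $g$ have total squared norm at most $N\,\partial_1\nu/(2k)$. □

Next we fold rewards into the kernel. Let $Y=\{0,1\}^{\mathcal C\times\mathcal B}$. The kernel $R_M(\cdot|s,a)$ on $\mathcal S\times Y$ draws $s'\sim P(\cdot|s,a)$ and one independent bit for each $(c,b)$. That bit's mean is the average reward of the agents with $(s^i,a^i)=(c,b)$, or zero if there are none.

For $M\in\mathcal G(N,\delta)$, every agent's reward is within $\delta$ of the corresponding mean, because swapping two such agents fixes $(s,a)$. A transposition changes the rows of $R_M$ by at most $\delta':=(1+2CB)\delta$ in $\ell_1$.

**Lemma F.2** (One model for all nearly invariant distributions)**.** *Fix $\eta\in(0,1)$ and let $\theta\ge\delta'>0$. The set $\mathcal G(N,\delta)$ can be split into $\exp(N^{O(1+N\theta)})$ classes, with constants depending only on $C,B,\eta$, such that*

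$$\mathbb E_{(s,a)\sim d}\big\|R_M(\cdot|s,a)-R_{M'}(\cdot|s,a)\big\|_1\le18\eta$$

*whenever $M$ and $M'$ share a class and $d$ is a distribution with $\partial_1d\le\theta$.*

*Proof.* Take $X=\mathcal S\times\mathcal A\times\mathcal S\times Y$ and $k=\min\{N,\lceil N\theta/\eta^2\rceil\}$. Fix an $\eta$-net of the unit ball of $\mathcal E_k$ with at most $(3/\eta)^{\dim\mathcal E_k}$ points. Factor the square of each net point as $h^2=d_h\otimes R_h$, where $d_h$ is its marginal on $\mathcal S\times\mathcal A$ and $R_h$ is a kernel, chosen arbitrarily where $d_h=0$.

Given $M$ and $d$, the law $\nu=d\otimes R_M$ has $\partial_1\nu\le2\theta$. By Lemma F.1, some net point has $\|h-\sqrt\nu\|_2\le2\eta$. Cauchy–Schwarz gives $\|h^2-\nu\|_1\le4\eta$, so

$$\mathbb E_d\|R_M-R_h\|_1\le\|\nu-h^2\|_1+\|d_h-d\|_1\le8\eta.$$

The admissible distributions $d$ form a compact convex set. By the minimax theorem, one distribution over net points achieves this bound in expectation for every admissible $d$.

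Draw $T=O(N/\eta^2)$ independent points from it. Hoeffding's inequality and a union bound over the $(CB)^N$ pairs $(s,a)$ give a list whose average row error exceeds its expectation by at most $\eta$ at every pair. Thus

$$\frac1T\sum_{t\le T}\mathbb E_d\|R_M-R_{h_t}\|_1\le9\eta\qquad\text{for every admissible }d.$$

Assign one such list to each game, and group games by their lists. The triangle inequality gives $18\eta$. The logarithm of the number of lists is at most $T\dim\mathcal E_k\log(3/\eta)=N^{O(k)}$. □

*Proof of Theorem 5.* Take $k_0$ and $\delta_0$ from Theorem 4 at accuracy $\epsilon/4$, decreasing $\delta_0$ so that $\delta_0\le\epsilon/(16H)$. Every finite discounted game has a stationary equilibrium (Fink, 1964), and rounding it gives $\mathsf b\le NC^N\log_2|\Gamma|=e^{O(N)}$. This settles the case $\delta>\delta_0$. Assume from now on that $\delta\le\delta_0$.

**Step 1: labeled policies.** A *label* lists at most $k_0+1$ agents, and assigns an element of $\Gamma$ to each listed agent and to each local state. Listed agents play their own assignments, and the others play that of their local state. The set $W$ of labels has size $N^{O(1)}$. The group $\mathrm S_N$ acts on $W$ by renaming agents, and the induced action law satisfies $\pi_{\sigma w}(\sigma a|\sigma s)=\pi_w(a|s)$.

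A *labeled policy* chooses a label at each state. By Theorem 4 and rounding, every game has an $\epsilon/2$-Nash labeled policy that lists at most $k_0$ agents per state. Its deterministic unilateral deviations are also labeled policies.

**Step 2: the partition.** Set

$$\eta=\frac\epsilon{248H^2},\qquad\lambda=\frac\eta{\log|W|},\qquad\theta=H\delta'+\frac{2H^2\delta'}\lambda=O(\delta\log N).$$

Take the partition of Lemma F.2 and refine it so that $\|\mu-\mu'\|_1\le\eta$ within each class. An exchangeable law is determined, isometrically in $\ell_1$, by its law on histograms. The refinement therefore multiplies the number of classes by at most $\exp(N^{O(1)})$.

**Step 3: games in one class agree on labeled policies.** Let $M$ and $M'$ share a class, and define

$$D(s,a):=\tfrac12\big\|R_M(\cdot|s,a)-R_{M'}(\cdot|s,a)\big\|_1\in[0,1].$$

Then $\partial_\infty D\le\delta'$. Consider the MDP with action set $W$ that draws $a\sim\pi_w(\cdot|s)$, earns the expectation of $D(s,a)$, and starts and moves as in $M$. Its swap defects are at most $(\delta',\delta')$.

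By Eq. (4), its soft-optimal occupancy has $\partial_1\le\theta$. The induced law on $(s,a)$ does too, since $\pi_w$ is equivariant. Lemma F.2 bounds the mean of $D$ under that law by $9\eta$. By Lemma A.2(b), the state–action occupancy $d$ of *every* labeled policy in $M$ therefore satisfies

$$\mathbb E_dD\le9\eta+\lambda\log|W|=10\eta.$$

We also have $|r^i-r'^i|\le D+2\delta$ and $\|P-P'\|_1\le2D$ at every $(s,a)$. Eq. (1) with $U=V'^i_\pi$ now gives, for every labeled $\pi$ and every agent $i$,

$$|V^i_\pi(\mu)-V'^i_\pi(\mu')|\le H\eta+H\big(2\delta+10\eta(1+2H)\big)\le2H\delta+31H^2\eta\le\epsilon/4.$$

**Step 4: one policy per class.** In each class choose one game $M'$ and its policy from Step 1. In any other game $M$ of the class, each agent has a deterministic best response to that policy. Step 3 applies to both the policy and the deviation, so the gap in $M$ is at most $\epsilon/2+2\cdot\epsilon/4=\epsilon$. The chosen policies cover $\mathcal G(N,\delta)$, and

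$$\mathsf b(N,\delta)\le N^{O(1+N\theta)}=\exp\big(O(\delta N\log^2N)\big).\qquad\square$$
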